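# Tour Partitioning for the Soft-Clustered Vehicle-Routing Problem with Planar Territories

Claude

*Autonomous unpublished manuscript*

## Abstract

In the soft-clustered vehicle-routing problem, no cluster of customers may be divided among vehicles. For arbitrary clusters, this can increase the routing cost by a factor proportional to the number of vehicles. We study *territorial* instances, in which the network is planar and the clusters are spanned by disjoint shortest-path trees. They include all nearest-center clusterings of planar networks and all clusterings of the Euclidean plane with disjoint convex hulls.

Let $\tau$ be the length of a shortest traveling salesman tour, $R$ the largest depot distance, and $k$ the total demand in vehicle loads, rounded up. With an unlimited fleet, every territorial instance has a solution of cost $O(\tau+kR)$. For disjoint convex hulls, the bound improves to $\tau+O(\sqrt{\tau kR}+kR)$, so that soft clustering is asymptotically free when routes are long.

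For territorial instances with $m$ vehicles and a fixed fraction of spare fleet capacity, we show that the worst-case integrality gap of the two-index formulation of Heßler and Irnich has order $\log m/\log\log m$. The gap is constant if depot distances vary by a bounded factor within each cluster. Given a feasible loading of such a fleet, we also obtain a polynomial-time $O(\log\log m)$-approximation.

*Key words:* vehicle routing, clustered customers, tour partitioning, integrality gap, planar separators

## 1. Introduction

The *soft-clustered vehicle-routing problem* (SoftCluVRP) models distribution systems in which each delivery zone is assigned to one driver, who is free to alternate between the assigned zones. An instance has a depot $0$, a set $C$ of $n$ customers, and metric costs $c$ on $V=\{0\}\cup C$. The customers are partitioned into clusters $V_h$, $h\in H$, with demands $0<d_h\le Q$, where $Q$ is the vehicle capacity. A *route plan* divides $H$ into groups of demand at most $Q$ and gives each group a tour through the depot and the group's customers. We denote by $z_m$ the minimum cost of a plan with at most $m$ routes. For a minimal fleet, this is the usual problem with exactly $m$ routes.

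For a set $A$ of customers or clusters, $\tau(A)$ is the length of a shortest tour through the depot and the corresponding customers. We write $d(H')=\sum_{h\in H'}d_h$ and

$$
\tau=\tau(C),\quad r_h=\max_{i\in V_h}c_{0i},\quad R=\max_{h\in H} r_h,\quad k=\left\lceil \frac{d(H)}{Q}\right\rceil,\quad \rho=\frac2Q\sum_{h\in H}d_hr_h .
$$

We consider two classes of instances with geographic clusters.

- An instance is *territorial* if $c$ is the shortest-path metric of a planar graph $G$ with positive edge lengths, and $G$ contains pairwise vertex-disjoint trees $K_h$, $h\in H$, of the following form. Each $K_h$ is a union of shortest paths, called *legs*, from a center $s_h\in V_h$ to all customers of $V_h$. The graph may have vertices outside $V$, and routes may cross the trees freely.
- An instance is *convex* if $V\subset\mathbb R^2$, costs are unrounded Euclidean distances, and the clusters have pairwise disjoint convex hulls.

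Convex instances are territorial: take for $G$ the arrangement of all segments between points of $V$. A territorial instance also results if arbitrary customers of a planar network are chosen as centers and every customer joins its nearest center, with ties broken by index. Indeed, all vertices on a leg then prefer the same center. Neither class restricts the size or thinness of a cluster.

Singleton clusters give the *capacitated vehicle-routing problem* (CVRP). Its worst-case analysis rests on the tour-partitioning theorem of Haimovich and Rinnooy Kan (1985). In the version of Altinkemer and Gavish (1987), cutting one tour into pieces gives a plan of cost at most $\tau+2\rho$. This yields constant approximation factors, asymptotic optimality for long routes, and a constant integrality gap (see Blauth et al. 2023). The argument fails for clusters, because a single cut of the tour can divide almost all of them.

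Research on the SoftCluVRP has concentrated on heuristics (Defryn and Sörensen 2017) and exact methods (Hintsch and Irnich 2020). Heßler and Irnich (2020) introduced a two-index formulation with strengthened capacity cuts. On their large benchmark instances, even a relaxation that nearly ignores the clusters leaves an average gap of only 2%. We know of no worst-case analysis of these bounds, and of no approximation factor in terms of $m$ below the trivial $O(m)$. For the related non-preemptive dial-a-ride problem, in which pairs of points are served together, the best general factors known to us are polynomial (Gupta et al. 2010; Zhao and Xiao 2026).

We prove the following results. In items 3 and 4, the fleet has a fixed fraction of spare capacity.

1. Every territorial instance has a route plan of cost $O(\tau+kR)$.
2. Every convex instance has a route plan of cost $\tau+O(\sqrt{\tau kR}+kR)$.
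3. On territorial instances, the two-index formulation has integrality gap $O(\log m/\log\log m)$, and convex instances attain this order. The gap is constant if depot distances vary by a bounded factor within each cluster.
4. Given a feasible loading, territorial instances can be approximated within $O(\log\log m)$ in polynomial time.

The main tool is a decomposition into few cells with short boundaries, in which later cuts follow the territories that earlier cuts have crossed. Cutting along objects attached to a boundary is familiar from binary space partitions (Paterson and Yao 1992) and from the fences of Mitchell (2021). We combine it with fundamental-cycle separators (Lipton and Tarjan 1979), polygon cutting (Chazelle 1982), graph divisions (Frederickson 1987), and tour patching (Karp 1977). Our counting of incidences uses the sampling method of Clarkson and Shor (1989); see also Ackerman et al. (2021).

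Section 2 presents the tour-partitioning bounds. Section 3 analyzes the two-index formulation, Section 4 gives the approximation algorithm, and Section 5 concludes. The longer proofs are in the Appendix. Running times for Euclidean instances refer to exact real arithmetic.

## 2. Tour-Partitioning Bounds

We first allow any number of routes and return to the fleet size in Section 2.3.

### 2.1. Territorial Instances

**Theorem 1.** *Given a territorial instance and a tour of length $L$ through $V$, a route plan of cost $O(L+kR)$ can be computed in polynomial time. The implied constant is absolute.*

The theorem follows from a statement that does not involve demands.

**Proposition 1.** *Under the same assumptions, one can partition $H$ in polynomial time into $O(L/R)$ batches and construct a tour through the depot and the customers of each batch such that*

*(i) the tours have total length $O(L)$, and*

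*(ii) the tour of every batch with more than one cluster has length $O(R)$.*

*Proof of Theorem 1.* A batch consisting of one cluster is a feasible route. Next-fit packing splits any other batch $H'$ into at most $1+2d(H')/Q$ feasible groups. Each group is served at cost $O(R)$ by shortcutting the tour of $H'$. The total cost is $O(L)+O(R)(L/R+k)$. □

### 2.2. Convex Instances

For convex instances, the tour has to be paid for only once.

**Theorem 2.** *Given a convex instance and a tour of length $L$ through $V$, a route plan of cost at most*

$$
L+O\big(\sqrt{LkR}+kR\big)
$$

*can be computed in polynomial time. The implied constant is absolute.*

Both theorems fail for arbitrary clusters in the plane. Take as clusters $k$ slightly shifted copies of a $g\times g$ grid in the unit square, each with demand $Q$, and place the depot nearby. Then $\tau+kR=O(g+k)$, while every plan costs $\Omega(kg)$.

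Both theorems also fail for *hard* clusters, which must be served without interruption. Let each cluster consist of the two ends of a horizontal segment across the unit square, and let $k=1$. Then $\tau+kR=O(1)$, while the hard-clustered optimum is at least $|H|$.

### 2.3. Limited Fleet

A fleet of $m$ vehicles has *slack* $\sigma\in(0,1)$ if $d(H)\le(1-\sigma)mQ$ and a feasible loading exists, i.e., the demands can be packed into $m$ bins of size $Q$. Algorithms are given one such loading. For $\sigma\ge1/2$, first-fit packing finds one. In the rest of the main text, implied constants may depend on $\sigma$.

The *auxiliary instance* has capacity $\sigma Q$ and demands $\min\{d_h,\sigma Q\}$. Its value of $k$ is at most $m/\sigma$.

**Proposition 2.** *If the fleet has slack $\sigma$, every plan for the auxiliary instance can be converted, at no additional cost, into a plan with at most $m$ routes for the original instance.*

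*Proof.* A cluster with $d_h\ge\sigma Q$ is alone on its auxiliary route. Assign these routes to vehicles as in the given loading. Every other route has true demand at most $\sigma Q$. Add these routes one at a time to a least-loaded vehicle. That vehicle's load is at most $(1-\sigma)Q$, so the route fits. Finally, concatenate and shortcut the routes of each vehicle. □

**Corollary 1.** *Consider a territorial instance with slack $\sigma$, a partition of $H$ into classes $H_t$, and numbers $R_t\ge\max_{h\in H_t}r_h$. One can compute in polynomial time a plan with at most $m$ routes and cost*

$$
O\Big(\sum_t\big(\tau(H_t)+R_t\,d(H_t)/Q\big)\Big). \tag{1}
$$

*Proof.* Apply Theorem 1 to each class of the auxiliary instance, using a tour of length at most $2\tau(H_t)$. Rounding up in the definition of $k$ contributes $O(\max_{h\in H_t}r_h)=O(\tau(H_t))$. Then apply Proposition 2. □

**Corollary 2.** *For convex instances with slack $\sigma$,*

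$$
\tau\le z_m\le\tau+O\big(\sqrt{\tau mR}+mR\big).
$$

*For fixed $\varepsilon\in(0,1)$, a plan with at most $m$ routes and cost at most $(1+\varepsilon)\tau+O(mR/\varepsilon)$ can be computed in polynomial time.*

*Proof.* Concatenating the routes of a plan gives $\tau\le z_m$. The upper bound follows from Theorem 2 and Proposition 2. For the algorithm, start with a tour of length at most $(1+\varepsilon/2)\tau$ (Arora 1998) and bound the square-root term by $\varepsilon\tau/2+O(mR/\varepsilon)$. □

*Square Grid and Random Instances.* Suppose that the customers form a full square grid in the unit square, or are drawn independently and uniformly from it, and that the depot is fixed. Then $R=O(1)$ and $\tau=\Theta(\sqrt n)$, almost surely in the random case (Beardwood et al. 1959). For $m=o(\sqrt n)$ and fixed slack, Corollary 2 gives $z_m/\tau\to1$. This holds uniformly over all convex clusterings, even those chosen after seeing the customers. Every valid lower bound that is at least $\tau$ is then asymptotically exact. For minimal fleets with such slack, this includes the *relax lower bound* of Heßler and Irnich (2020, Section 4.2).

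## 3. Two-Index Formulation

Let $h(i)$ be the cluster of customer $i$, and let $H$ be linearly ordered. For $S\subseteq C$, let $H(S)$ be the set of clusters meeting $S$, and let $\delta(S)$ be the set of edges of the complete graph on $V$ that leave $S$. For at most $m$ vehicles, the linear relaxation of the formulation of Heßler and Irnich (2020) is

$$
\begin{aligned}
z_{LP}=\min\ & c^\top x\\
\text{s.t. }& x(\delta(i))=2,\quad x(\delta(0))\le 2m && i\in C, &&\text{(2a)}\\
& x(\delta(S))\ge 2\lceil d(H(S))/Q\rceil && \emptyset\ne S\subseteq C, &&\text{(2b)}\\
& x_{ij}\le y_{h(i)h(j)} && h(i)<h(j), &&\text{(2c)}\\
& u_h-u_{h'}+Qy_{hh'}\le Q-d_{h'} && h<h', &&\text{(2d)}\\
& y_a+y_{a'}-y_{a''}\le1. && &&\text{(2e)}
\end{aligned}
$$

In (2e), $a,a',a''$ are the three pairs formed by any three clusters, in any order. The bounds are $d_h\le u_h\le Q$ and $0\le x,y\le1$, except that the depot edge of a singleton cluster has upper bound 2.

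Heßler and Irnich also give tree-capacity and single-route inequalities. For a tree with edge set $A$ on a set $U$ of clusters with bin-packing number $m(U)$, these read

$$
y(A)\le|U|-m(U),\qquad \sum_{i:\,h(i)\in U}x_{0i}+2y(A)\le2|U|. \tag{3}
$$

We use the fact that the undirected cut relaxation of the Steiner tree problem has integrality gap at most 2 (Goemans and Bertsimas 1993). Doubling the tree gives, for $x\ge0$ and $C'\subseteq C$,

$$
x(\delta(S))\ge1\text{ for all }S\subseteq C\text{ meeting }C'\quad\Longrightarrow\quad\tau(C')\le4c^\top x. \tag{4}
$$

**Proposition 3.** *Every metric instance satisfies $z_{LP}\ge\max\{\tau/2,\rho\}$.*

*Proof.* Applying (4) to $x/2$ gives the first bound. For the second, let $S_t=\{i\in C:c_{0i}>t\}$, so that $H(S_t)=\{h:r_h>t\}$. An edge $\{i,j\}$ belongs to $\delta(S_t)$ for an interval of values $t$ of length at most $c_{ij}$. By (2b),

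$$
c^\top x\ge\int_0^R x(\delta(S_t))\,dt\ge\frac2Q\int_0^R d(H(S_t))\,dt=\rho. \qquad\square
$$

The *spread* of cluster $h$ is $r_h/\min_{i\in V_h}c_{0i}$. Bounds involving $\log\log m$ are to be read as constants for small $m$.

**Theorem 3.** *For territorial instances with fixed slack, the following bounds hold, and plans satisfying them can be computed in polynomial time.*

*(i) $z_m=O(\log m/\log\log m)\cdot z_{LP}$.*

*(ii) If all but $q$ clusters have spread at most $\kappa$, then $z_m=O(q+\log2\kappa)\cdot z_{LP}$.*

*Proof.* (i) The clusters with $r_h\le R/m$ form one class, which contributes at most $\tau+R=O(\tau)$ to the sum in (1). For $\beta\ge2$, the other clusters form at most $\lceil\log_\beta m\rceil$ classes within which $r_h$ varies by a factor of at most $\beta$. Corollary 1 gives cost

$$
O\big((1+\log_\beta m)\tau+\beta\rho\big).
$$

Take $\beta=\max\{2,\sqrt{\log m}\}$ and apply Proposition 3.

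(ii) Let $A_j=\{i\in C:2^{j-1}<c_{0i}\le2^j\}$ for $j\in\mathbb Z$. We claim that $\sum_j\tau(A_j)\le15\tau$. Regard an optimal tour as a continuous curve, and interpolate the depot distance linearly along each edge. Consider the maximal arcs on which this function lies in $(2^{j-2},2^{j+1})$. Such an arc has length at least $2^{j-1}$ if it contains a customer of $A_j$. Its first and last customers in $A_j$ can be joined to the depot at total cost at most $2^{j+1}$. Hence $\tau(A_j)$ is at most five times the total length of these arcs. Each point of the tour is counted for at most three values of $j$, which proves the claim.

Make each exceptional cluster a class of its own, at total cost $O(q\tau)$. Classify the others by $\lceil\log_2r_h\rceil$. Each set $A_j$ meets $O(\log2\kappa)$ of these classes, so they contribute $O(\tau\log2\kappa+\rho)$ to (1). Proposition 3 completes the proof. □

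*Farthest-Point Clusters.* A standard way to generate Euclidean clusters (cf. Fischetti et al. 1997) is to choose each new center as far as possible from the previous ones and then assign every customer to its nearest center. Let $\Delta$ be the largest assignment distance, so that the centers are at least $\Delta$ apart. A cluster whose center is more than $3\Delta$ from the depot has spread at most 2, and an area argument leaves at most 49 other clusters. With fixed slack, these instances therefore have a constant integrality gap and a constant-factor approximation.

In general, Theorem 3(i) cannot be improved.

**Theorem 4.** *For infinitely many $m$, there is a convex instance with unit demands, two customers per cluster, and slack $1/2$ in which every route plan costs $\Omega(\log m/\log\log m)\cdot z_{LP}$. This remains true if the inequalities (3) and the equation $x(\delta(0))=2m$ are added to the relaxation.*

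## 4. Approximation Algorithm

The gap of Theorem 4 can be bypassed by indexing the routing variables by how far a vehicle travels from the depot. Corollary 1 then reduces the task to choosing one such index per cluster. Our rounding borrows median windows and dyadic intervals from inventory routing (Nagarajan and Shi 2016; Bosman and Olver 2020).

**Theorem 5.** *Given a territorial instance with fixed slack and a feasible loading, a plan with at most $m$ routes and cost $O(\log\log m)\cdot z_m$ can be computed in polynomial time.*

*Proof.* As before, the clusters with $r_h\le R/m$ form a class of cost $O(\tau)$. Let $H'$ contain the others. Put $p=\lceil\log_2m\rceil+1$ and $R_b=2^{b-p}R$ for $b=1,\dots,p$, so that $R_1\le R/m$. Let $a_h$ be the least $b$ with $R_b\ge r_h$. Consider the linear program

$$
\begin{aligned}
\min\ &\sum_b c^\top x^b+\sum_{h\in H'}\sum_{b\ge a_h}R_b\,d_h\lambda_{hb}/Q\\
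\text{s.t. }&\sum_{b\ge a_h}\lambda_{hb}=1 && h\in H',\\
&x^b(\delta(S))\ge2\lambda_{hb} && h\in H',\ b\ge a_h,\ S\subseteq C,\ S\cap V_h\ne\emptyset,\\
&x,\lambda\ge0.
\end{aligned}
$$

It is solvable in polynomial time, since the cut constraints are separated by minimum cuts.

Its value is at most $2z_m$. To see this, take an optimal plan. Give each route serving a cluster of $H'$ the least index $b$ for which $R_b$ is at least the depot distance of all its customers. Then $R_b$ is at most the cost of that route. Each of the two terms in the objective is therefore at most $z_m$.

Take an optimal solution $(x,\lambda)$. Let $e_h$ be the largest index with $\sum_{b\ge e_h}\lambda_{hb}\ge1/2$. Then

$$
\sum_{b=a_h}^{e_h}\lambda_{hb}\ge\frac12,\qquad R_{e_h}\le2\sum_bR_b\lambda_{hb}. \tag{5}
$$

Put $h$ into the class $H_t$, where $t\in[a_h,e_h]$ is the integer divisible by the highest power of two. If that power is $2^v$, then $[a_h,e_h]$ lies in the open interval $I_t=(t-2^v,t+2^v)$. By (4) and the first inequality in (5),

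$$
\tau(H_t)\le4\sum_{b\in I_t}c^\top x^b.
$$

For fixed $v$, the intervals $I_t$ are disjoint. Hence $\sum_t\tau(H_t)=O(1+\log p)\,z_m$. The second inequality in (5) gives $\sum_tR_t\,d(H_t)/Q\le4z_m$. Now apply Corollary 1. □

## 5. Conclusions

Tour partitioning extends from single customers to planar territories of arbitrary size. With spare fleet capacity, this determines the order of the integrality gap of the two-index formulation on territorial instances and gives an approximation factor well below that gap. For convex clusters and long routes, the soft-cluster constraints affect only lower-order terms of the cost.

We have not optimized the constants, and they are too large to predict the gaps observed on benchmark instances. We do not know whether the square-root term in Theorem 2 is necessary, or whether the factor in Theorem 5 is best possible.

## Appendix

Both decompositions use the following count.

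**Lemma 1.** *Let $\gamma>0$. Start with one region of weight $w_0$. Suppose that every region of weight $w>16\gamma$ is split into two regions of weights at most $\alpha_1w+\gamma$ and $\alpha_2w+\gamma$, where $\alpha_1+\alpha_2=1$ and $\alpha_1,\alpha_2\ge1/4$. Then the process ends with at most $\max\{1,w_0/(3\gamma)\}$ regions.*

*Proof.* Give the first region nominal weight $w_0$. Give the children of a region of nominal weight $\bar w$ the nominal weights $\alpha_i\bar w+\gamma$. Nominal weights bound true weights from above, so every child has nominal weight greater than $5\gamma$. Whenever there are $\nu\ge2$ regions, summing their nominal weights gives $5\gamma\nu\le w_0+2\gamma(\nu-1)$. □

### Proof of Proposition 1

Scale so that $R=1$. Then $L\ge2$.

*Step 1: Preparation.* Every shortest path between vertices of $V$ has length at most 2 and stays within distance 2 of the depot. Delete all vertices farther away, and then all edges longer than 4. The remaining graph has diameter at most 4. We may assume that it is simple and has at least three vertices. Add edges of length 5 to obtain a triangulation of the sphere. These edges lie on no shortest path. The given tour yields a connected subgraph $T$ that contains $V$ and has length at most $L$.

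Choose a shortest-path tree rooted at the depot. Among paths of equal length, prefer those with fewer edges outside $\bigcup_hK_h$. A path in this tree directed toward the depot is called *radial*.

A radial path meets a leg in a subpath or not at all. Indeed, let $u,v$ be common vertices of a radial path and a leg of $K_h$. The leg provides a shortest $u$–$v$ path with no edge outside the trees. By the tie-breaking rule, the radial $u$–$v$ path has no such edge either. It therefore lies in the tree $K_h$ and coincides with that part of the leg.

*Step 2: Cutting.* We grow a connected subgraph $Y$, starting from the depot alone. The weight of a triangle is the total length of its edges in $T\cup Y$, which is at most 15. The weight of a face of $Y$ is the sum of the weights of its triangles. Initially there is one face, of weight at most $2L$.

Call $K_h$ *anchored* if it meets $Y$. Before each cut, give every vertex $v\notin Y$ a pointer:

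- If $v$ lies on an anchored tree, it points to the next vertex on a shortest path to $Y$ within that tree.
- Otherwise, it points to its radial parent.

Following pointers from $v$ gives its *escape path*, which is trivial for $v\in Y$. It consists of a radial path of length at most 2, possibly followed by a path of length at most 4 inside one anchored tree. The pointers form a forest rooted at the vertices of $Y$.

Put $\gamma=34$, and let $P$ be a face of weight $w>16\gamma$. Adding all pointer edges to $Y$ would give a connected spanning subgraph without dividing any face. By planar duality, the non-pointer edges inside $P$ thus define a spanning tree on the triangles of $P$, of maximum degree 3.

At a weighted centroid of this tree, the heaviest remaining component has weight between $(w-15)/3\ge w/4$ and $w/2$. Hence the dual of some edge $uv$ divides the tree into parts of weights $\alpha_1w$ and $\alpha_2w$, with $\alpha_1,\alpha_2\ge1/4$.

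The *cut* consists of $uv$ and the escape paths of $u$ and $v$. It has length at most 17. Adding it to $Y$ divides $P$ into two faces, corresponding to the two parts of the dual tree. Their weights are at most $\alpha_iw+34$, and other faces are unaffected. By Lemma 1, all faces have weight $O(1)$ after $O(L)$ cuts.

*Step 3: Cells.* The *trace* of a cut is the set of vertices and open edges that it adds to $Y$. It is connected. We also regard $\{0\}$ as a trace, preceding all others. The *cells* are the traces and the final open faces. Their number is $\nu=O(L)$.

The customers in any one cell can be visited from the depot by a tour of length $O(1)$. For a trace, double the cut and a shortest path from it to the depot. For a face, do the same with the edges of $T\cup Y$ on its triangles. These edges have total length $O(1)$. They form a connected graph, because the boundary of the face is connected and $T$ joins each of its vertices to $0\in Y$.

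From now on we work in the barycentric subdivision, which has one vertex for each vertex, edge, and triangle. It is planar, and the cells partition its vertices into connected sets. The subdivided trees $K_h$ remain disjoint.

*Step 4: How trees meet cells.* If some trace meets $K_h$, call the earliest one the *first trace* of $K_h$. It meets each leg in at most two subpaths. This is clear for $\{0\}$. Otherwise, $K_h$ was not anchored when the cut was made, so only the two radial parts and the edge $uv$ can meet it. Each radial part meets a leg in at most one subpath by Step 1. If $uv$ lies on the leg, it joins these subpaths.

Next, the trace of a cut meets the union of the previously anchored trees in at most two connected sets. An escape path that enters such a tree stays in it until reaching $Y$. Moreover, if $uv$ belongs to such a tree, then so does the whole trace. Call the components of these intersections *contacts*. There are at most $2\nu$ contacts in total.

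From each vertex of $K_h$, walk toward $s_h$ until reaching a contact or $s_h$. Group the vertices by the contact at which they stop, with one further group for those that reach $s_h$ without meeting a contact. Call each group a *branch*. Its *core* is the contact, or $\{s_h\}$ for the further group. The branches are disjoint and connected, and each core is connected and lies in one cell.

Each of these walks stays within its branch and meets at most five cells. Apart from its last vertex, it meets $Y$ only in the first trace, and there in at most two subpaths. The cells it meets are therefore among the cell of the core, the first trace, and three faces.

*Step 5: Counting incidences.* Let $N(B)$ be the set of cells met by a branch $B$. We claim that every family $\mathcal F$ of branches satisfies

$$
\sum_{B\in\mathcal F}|N(B)|\le64\nu+65|\mathcal F|. \tag{6}
$$

Select each cell independently with probability $1/2$. For each $B\in\mathcal F$ whose core lies in an unselected cell, delete the selected cells from $B$, and let $B'$ be the component containing the core. Contracting the selected cells and the sets $B'$ shows that their bipartite adjacency graph is planar. It has at most $2(\nu+|\mathcal F|)$ edges.

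Let $P\in N(B)$ differ from the cell of the core, and fix a walk from Step 4 that starts in $B\cap P$. With probability at least $2^{-5}$, the cell $P$ is the only selected cell on this walk. In that event $P$ is adjacent to $B'$. Taking expectations proves (6).

Call a cluster *small* if its tree has no contact and meets at most $\ell=130$ cells. Call all other clusters *large*. Trees with contacts have at most $4\nu$ branches altogether. A tree without contacts is a single branch, and by (6) at most $\nu$ such trees meet more than 130 cells. Thus the large clusters have at most $5\nu$ branches. By (6) and Step 3, they can be served individually at total cost $O(\nu)$. Each becomes a batch of its own.

*Step 6: Batching small clusters.* Define a graph $J$ on the cells by joining two cells if the tree of some small cluster meets both. Fix one such witness tree for each edge. We claim that every set $U$ of cells spans at most $9\ell|U|$ edges of $J$.

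Select each cell of $U$ independently with probability $1/\ell$. Keep an edge if its ends are exactly the selected cells met by its witness. Each edge within $U$ is kept with probability at least

$$
\ell^{-2}(1-1/\ell)^{\ell-2}\ge\frac1{3\ell^2}.
$$

Distinct kept edges have distinct, and hence disjoint, witnesses. Each witness contains a path between the two cells whose inner vertices avoid all selected cells. The kept edges therefore form a minor of a planar graph, and their expected number is at most $3|U|/\ell$. This proves the claim.

Repeatedly removing a vertex of minimum degree now orders the cells so that each has at most $18\ell$ later neighbors in $J$. Assign each small cluster to the earliest cell in this order that its tree meets. The clusters assigned to one cell form a batch. Their customers lie in at most $18\ell+1$ cells, so Step 3 gives a tour of length $O(1)$. There are at most $\nu$ such batches.

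Random selection was used only in the analysis, and all construction steps take polynomial time. □

### Proof of Theorem 2

The separator theorem of Lipton and Tarjan (1979) states that, in a planar graph with $\nu$ nonnegatively weighted vertices, one can find in polynomial time $O(\sqrt\nu)$ vertices whose removal leaves no component with more than two thirds of the weight. We need the following weighted form of a graph division.

**Lemma 2.** *Let a planar multigraph, possibly with loops, have $\nu$ vertices, none isolated, and edge demands in $[0,Q]$ with sum at most $kQ$, where $k\ge1$. Its edges can be partitioned in polynomial time into $O(k)$ parts of demand at most $Q$ whose vertex sets $U_j$ satisfy*

$$
\sum_j|U_j|\le\nu+O(\sqrt{\nu k}+k).
$$

*Proof.* We repeatedly split any part of demand $\Delta>Q$. Let it have $\nu'$ vertices. If one edge has demand at least $\Delta/4$, split off that edge.

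Otherwise, put half of each edge's demand on each of its ends. A bounded number of applications of the separator theorem gives a set $X$ of $O(\sqrt{\nu'})$ vertices whose removal leaves components of weight at most $\Delta/8$. The edges incident with any one component have demand at most $\Delta/4$, as does each edge inside $X$. Greedily collect these edge sets and single edges into two parts of demand at most $3\Delta/4$ each. The parts share only vertices of $X$.

Let $s=\sum_j|U_j|$ at the end. For $i\ge0$, consider the parts that were split and had demand in $((4/3)^iQ,(4/3)^{i+1}Q]$. None descends from another. Hence there are at most $(3/4)^ik$ of them, and their vertex counts sum to at most $s$. It follows that there are $O(k)$ splits in total. By the Cauchy–Schwarz inequality,

$$
s-\nu=O\Big(\sum_{i\ge0}\sqrt{(3/4)^i\,ks}\Big)=O(\sqrt{ks}).
$$

Solving for $s-\nu$ gives the bound. □

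Scale so that $R=1$, and put the depot at the origin. Regard the given tour as a closed polygonal curve $T$.

*Step 1: Preparation.* Enlarge the convex hulls slightly to disjoint convex polygons, called *bodies*. Each body contains its cluster in its interior and lies in the interior of $\Omega=[-2,2]^2$. Its perimeter is at most 16. A body is *heavy* if $T$ has length greater than 1 inside it. There are at most $L$ heavy bodies.

Take the union of $T$, the boundary $\partial\Omega$, and a segment of length 2 from the depot to $\partial\Omega$. Remove the interiors of the heavy bodies and add their boundaries. The resulting network $W$ is connected and has length $O(L)$. Its length in any one body is at most 16.

For a simple polygon $P\subseteq\Omega$, put

$$
W(P)=\partial P\cup(W\cap P).
$$

This network is connected, because $W$ is connected and contains $\partial\Omega$. Its length is the weight of $P$.

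*Step 2: Cutting each body at most once.* We subdivide $\Omega$ into simple polygons, called *cells*, and maintain the following invariant.

- Each cell is the union of a simple polygon $\Phi$ and convex *fragments* of distinct bodies. Each fragment meets $\Phi$ in exactly one nondegenerate arc, common to both boundaries.
- Each body either lies in the interior of the polygon $\Phi$ of one cell, or consists of two fragments that belong to different cells and share a segment.

Initially, the only cell is $\Phi=\Omega$. Put $\gamma=102$ and consider a cell $P$ of weight $w>16\gamma$.

Define a measure of total mass $w$ on $\Phi$ as follows. Start with length on $W(P)\cap\Phi$. For each fragment $F$, spread the length of $W(P)\cap(F\setminus\Phi)$, which is at most 32, uniformly over the arc $F\cap\Phi$. Count the ends of these arcs as vertices of $\Phi$.

Choose a direction, called vertical, that is parallel to no segment of $W$ and to no line through two vertices of $\Phi$. Contracting every maximal vertical segment of $\Phi$ to a point gives a tree of maximum degree 3 that carries a measure without atoms. At a centroid, every remaining component has mass at most $w/2$, and one has mass at least $w/3$. Move slightly into that component. We obtain a vertical chord of $\Phi$ that avoids all vertices of $\Phi$ and of the bodies. It divides $\Phi$ into simple polygons $\Phi_1,\Phi_2$ of masses $\alpha_1w,\alpha_2w$, with $\alpha_1,\alpha_2\ge1/4$.

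By convexity, the two ends of the chord cannot lie on the same fragment. Assign each fragment, undivided, to a side $\Phi_i$ that it meets in an arc. There is a choice only for the at most two fragments at the ends of the chord. The union $P_i$ of $\Phi_i$ and its assigned fragments is a simple polygon, since disjoint polygons are attached along one boundary arc each.

The new boundary lies on the chord, of length less than 6, and on the boundaries of the end fragments. Allowing also for the mass of the end fragments, the weight of $P_i$ is at most

$$
\alpha_iw+6+2\cdot16+2\cdot32=\alpha_iw+\gamma.
$$

A body in the interior of $\Phi$ that meets the chord is divided into two convex pieces, which become fragments of $P_1$ and $P_2$. Each piece meets the boundary of its polygon $\Phi_i$ in one segment inside the chord. Removing these pieces from $\Phi_i$ and taking the closure leaves a simple polygon. This restores the invariant.

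By Lemma 1, we finish with $\nu=O(L)$ cells, each of weight $O(1)$.

*Step 3: Assigning clusters.* Form a multigraph on the cells. Join two cells by an edge of demand zero if they share a boundary segment. For every cluster $h$, add an edge of demand $d_h$ between the two cells covering its body, or a loop if one cell covers it. By the invariant, every non-loop cluster edge is parallel to an adjacency edge, so the multigraph is planar.

Apply Lemma 2. The clusters whose edges belong to part $j$ will form route $j$. Call a cell *private* if it belongs to only one set $U_j$, and *shared* otherwise. The number of pairs $(j,P)$ with $P\in U_j$ shared is at most $2(\sum_j|U_j|-\nu)$.

Let $Y_j$ be the union of $\partial\Omega$, the networks $W(P)$ of the shared cells $P\in U_j$, and one segment from the depot to each of these networks and to $\partial\Omega$. Then $Y_j$ is connected, and the lengths satisfy

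$$
\sum_j|Y_j|=O(\sqrt{Lk}+k). \tag{7}
$$

Let $Z_j$ be the union of the private cells in $U_j$ and the heavy bodies of part $j$. These sets have three properties.

(a) *The sets $Z_j$ have disjoint interiors.* Cells have disjoint interiors, and bodies are disjoint. If a body overlaps a private cell of part $j$, its edge is incident with that cell and so belongs to part $j$.

(b) *The boundary $\partial Z_j$ lies in $Y_j$.* Since $Y_j$ is closed, we may disregard the finitely many vertices of the subdivision. First suppose that a point of $\partial Z_j$ lies on the boundary of a private cell of part $j$. It then lies on $\partial\Omega$ or on the boundary of an adjacent cell that is not private to part $j$. That cell belongs to $U_j$ through the adjacency edge, so it is shared, and its boundary lies in $Y_j$. Any other point of $\partial Z_j$ lies on the boundary of a heavy body of part $j$ and in no private cell of that part. It therefore lies in $W$ and in a shared cell of $U_j$, and hence in $Y_j$.

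(c) *Every customer of part $j$ lies in $Z_j\cup Y_j$.* This is immediate for customers in heavy bodies. Every other customer of part $j$ lies in $W$ and in a cell of $U_j$.

*Step 4: Constructing routes.* By (b), and because $Y_j$ contains the depot, the portions of $T$ in $Z_j\setminus Y_j$ are arcs with both ends on $Y_j$. By (a), these arcs have total length at most $L$ over all $j$.

Add the arcs of part $j$ to $Y_j$ as edges. The resulting graph is connected, and all its odd-degree vertices lie on $Y_j$. Duplicating suitable edges of a spanning tree of $Y_j$ makes all degrees even. By (c), an Euler tour passes through the depot and every customer of part $j$. Shortcutting gives route $j$, and parts without clusters are discarded.

The total cost is at most $L+2\sum_j|Y_j|$. Applying (7) and undoing the scaling proves the bound. Since $L\le2(n+1)$ after scaling, there are $O(n)$ cuts, each creating $O(n)$ vertices. The construction therefore takes polynomial time. □

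### Proof of Theorem 4

*The instance.* For an integer $t\ge2$, put

$$
\beta=t^2,\quad g=t\beta^t,\quad Q=g^2,\quad m_j=\beta^{t-j}\ (1\le j\le t),\quad M=\sum_jm_j,\quad m=2M.
$$

Then $5\le M\le g$ and $t=\Theta(\log m/\log\log m)$.

The depot is at the origin. Consider the $g^2$ grid points $(1+a/g,\,b/g)$ with $a,b\in\{0,\dots,g-1\}$. For each grid point and each *level* $j$, create $m_j$ clusters of demand 1. Each has a *near* customer at the grid point and a *far* customer at $(\beta^j,b/g)$. There are $Qm_j$ clusters of level $j$, so $d(H)=mQ/2$.

Shifting the clusters vertically by distinct tiny amounts makes their hulls disjoint horizontal segments. These shifts do not affect the constraints and change all costs arbitrarily little. We therefore calculate without them.

*A fractional solution of cost $O(g)$.* List the near customers along a row-by-row path of length $O(g)$ through the grid. Cut this list into $M$ routes with $Q$ customers each, at total cost $O(g+M)$. For each level $j$, list the far customers by height and cut the list into $m_j$ routes with $Q$ customers each, at cost $O(m_j\beta^j)=O(\beta^t)$.

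Together these are $m$ routes of cost $O(g)$. Their edge vector satisfies (2a) with equality, as well as

$$
x(\delta(S))\ge2\lceil|S|/Q\rceil\ge2\lceil|H(S)|/Q\rceil .
$$

The same holds after any permutation of customers sharing a location. Let $\bar x$ be the average over all such permutations.

Each occupied location holds between 5 and $Q$ customers, and they are consecutive in their list. Symmetry and the degree constraints give $\bar x_{ij}\le2/4$ for customers $i,j$. At most two customers of a location are ends of routes, so $\bar x_{0i}\le2/5$.

Set all $y$-variables to $1/2$ and all $u$-variables to $Q$. Then (2c)–(2e) hold. For a tree on $U$, we have $y(A)=(|U|-1)/2$ and $m(U)\le\lceil|U|/2\rceil$, and the depot edges of these clusters have total value at most $|U|$. Hence (3) holds as well.

*Every route plan costs at least $tg/2$.* It suffices to consider a plan of cost at most $tg$. Define the level of a route as the highest level among its clusters. A route of level greater than $j$ costs at least $2\beta^{j+1}$, so the number of such routes is at most

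$$
\frac{tg}{2\beta^{j+1}}=\frac{m_j}{2}.
$$

They serve at most half of the clusters of level $j$. The remaining clusters of level $j$ are served by routes of level exactly $j$, which must together visit at least $g^2/2$ distinct grid points. Grid points are at least $1/g$ apart, so these routes cost at least $g/2$. Summing over the $t$ levels proves the claim.

The ratio of the cost of any plan to $z_{LP}$ is thus $\Omega(t)=\Omega(\log m/\log\log m)$. □
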